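# Existence and grid approximation of the optimal weight for averaging Hill's estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** The tail exponent of a regularly varying $d$-dimensional vector can be estimated by integrating Hill's estimators of its convex combinations against a signed measure. We ask whether some measure minimizes the asymptotic variance. The spectral measure is assumed to have a smooth density that is positive everywhere, or exactly on a convex cone meeting the positive orthant. For $d=2$, a unique minimizer exists, and the grid of resolution $r$ has excess variance $O(r^{-2})$. For $d\ge3$, there is no minimizer on an open set of spectral densities that contains all elliptical ones and is dense among the strictly positive ones. On this set, the excess variance of the grid is of exact order $1/r$. We also construct, for $d\ge3$, a subgrid that has excess variance $O(1/r)$ and only $O(r^{d-2})$ points.

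**Keywords** Tail exponent · Multivariate regular variation · Hill's estimator · Optimal signed measure · Graded grid

## 1 Introduction

When several heavy-tailed variables share a tail exponent, it is natural to combine the estimators of Hill (1975) computed from each of them: see Dematteo and Clémençon (2016) and Daouia et al. (2024). Kim and Lee (2017) went further and averaged over all convex combinations of the components, with a signed measure as the weight. They defined the best weight on the assumption that it exists, approximated it on a uniform grid, and left the choice of the grid open. In this study, we examine that assumption. For smooth spectral densities satisfying a support condition, it is correct in dimension two. In every higher dimension it fails for all elliptical tails, and for a generic strictly positive density. In these cases the variance approaches its infimum only if the negative part of the weight diverges. We determine how fast the uniform grid approaches the infimum, and show that most of its points can be removed without affecting the rate.

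The problem is one of best linear unbiased estimation of the mean of a random field (cf. Grenander 1950; Dette et al. 2019). On an interval, optimal weights consisting of a density and two atoms are familiar, as is the discretization rate of Sacks and Ylvisaker (1966). Our bivariate result follows that pattern. In several variables, the closest work concerns the magnitude of metric spaces, where the kernel is $e^{-|z-y|}$. There the minimizer is sought in a Sobolev space of negative order (Meckes 2015), and for balls of odd dimension at least three it involves derivatives of the surface measure (Barceló and Carbery 2018; Willerton 2020). Gimperlein et al. (2022) treat manifolds with smooth boundary by pseudodifferential methods. We borrow this functional setting. Those results do not decide our question, because the simplex has corners and our kernel is nonstationary, with a local norm that need not be Euclidean. To our knowledge, the nonexistence theorem and the grid rates for $d\ge3$ are new.

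Section 2 states the theorems and Sect. 3 gives examples. Section 4 discusses their scope. All proofs are in Sect. 5.

## 2 Main results

Let $d\ge2$, and let $\boldsymbol U,\boldsymbol U_1,\boldsymbol U_2,\dots$ be i.i.d. vectors in $\mathbb R^d$ such that, for some $\alpha>0$ and all $t>0$,

$$\frac{P(|\boldsymbol U|>tx,\ \boldsymbol U/|\boldsymbol U|\in\cdot)}{P(|\boldsymbol U|>x)}\xrightarrow{\rm v}t^{-\alpha}P(\boldsymbol\Theta\in\cdot),\qquad x\to\infty. \tag{1}$$

Following Kim and Lee (2017), we write $\mathbb S^{d-1}$ for the simplex $\{\boldsymbol\lambda\in[0,1]^d:\sum_i\lambda_i=1\}$ and $\Gamma$ for the class of finite signed measures on it with total mass one. Let $\mathrm H_n(\boldsymbol\lambda)$ be Hill's estimator based on the $k$ upper order statistics of $\boldsymbol\lambda'\boldsymbol U_1,\dots,\boldsymbol\lambda'\boldsymbol U_n$, where $k\to\infty$ and $k/n\to0$. Put $\mathrm H_n(\varphi)=\int \mathrm H_n(\boldsymbol\lambda)\varphi(\mathrm d\boldsymbol\lambda)$.

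Under their regularity conditions A1–A3, Theorem 1 of Kim and Lee (2017) gives, for $\varphi\in\Gamma$ and an explicit bias function $b$,

$$\sqrt k\{\mathrm H_n(\varphi)-1/\alpha\}\rightsquigarrow \mathrm N\Big(\int b\,\mathrm d\varphi,\ \alpha^{-2}Q(\varphi)\Big),\qquad Q(\varphi)=\iint R\,\mathrm d\varphi\,\mathrm d\varphi. \tag{2}$$

Set $w(\boldsymbol\lambda)=\mathrm E(\boldsymbol\lambda'\boldsymbol\Theta)_+^\alpha$ and $f_{\boldsymbol\lambda}=(\boldsymbol\lambda'\boldsymbol\Theta)_+^\alpha/w(\boldsymbol\lambda)$. Their formula (10) and Remark 1 give

$$R(\boldsymbol\lambda_1,\boldsymbol\lambda_2)=\mathrm E\int_0^{f_{\boldsymbol\lambda_1}\wedge f_{\boldsymbol\lambda_2}}\prod_{i=1}^2\Big(\log\frac{f_{\boldsymbol\lambda_i}}t-1\Big)\mathrm dt=\mathrm E(f_{\boldsymbol\lambda_1}\wedge f_{\boldsymbol\lambda_2}). \tag{3}$$

This is the tail dependence coefficient of the two combinations, as is known in the componentwise case. Our results concern the kernel (3), which depends only on $\alpha$ and the law of $\boldsymbol\Theta$.

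For $r\in\mathbb N$, let $\Lambda_r=\mathbb S^{d-1}\cap r^{-1}\mathbb Z^d$ be the grid of Kim and Lee, and define

$$v^*=\inf_{\varphi\in\Gamma}Q(\varphi),\qquad v_r=\min\{Q(\varphi):\varphi\in\Gamma,\ \operatorname{supp}\varphi\subset\Lambda_r\}. \tag{4}$$

We impose the following conditions:

**B1** $\boldsymbol\Theta$ has a $C^\infty$ density $p$ on the unit sphere.

**B2** Either $p>0$ everywhere, or $\{\boldsymbol u\ne0:p(\boldsymbol u/|\boldsymbol u|)>0\}$ is a convex cone that meets $(0,\infty)^d$.

Let $\mathcal P$ be the set of these densities, with the $C^\infty$ topology. We call $p$ *elliptical* if, for a positive definite matrix $\boldsymbol\Sigma$,

$$p(\theta)\propto(\theta'\boldsymbol\Sigma^{-1}\theta)^{-(\alpha+d)/2}. \tag{5}$$

These are the spectral densities of the nondegenerate regularly varying elliptical laws.

When $d=2$, we identify $(z,1-z)'$ with $z\in[0,1]$.

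**Theorem 1** *Let $d=2$, $\alpha>0$ and $p\in\mathcal P$. Then $v^*$ is attained by exactly one member of $\Gamma$. It has the form $a_0\delta_0+a_1\delta_1+\phi(z)\mathrm dz$ with $\phi\in C^\infty[0,1]$, and*

$$\lim_{r\to\infty}r^2(v_r-v^*)=\frac16\int_0^1N(z)\phi(z)^2\mathrm dz,\qquad N(z)=\lim_{h\to0}\frac{1-R(z,z+h)}{|h|}.$$

The following is our main result.

**Theorem 2** *Let $d\ge3$ and $\alpha>0$. There is an open subset $\mathcal G$ of $\mathcal P$ such that*

(a) *every elliptical density belongs to $\mathcal G$;*

(b) *every strictly positive member of $\mathcal P$ is a limit of members of $\mathcal G$;*

(c) *$\mathcal G$ contains densities that vanish outside the positive orthant.*

*For each $p\in\mathcal G$,*

(i) *no member of $\Gamma$ attains $v^*$;*

(ii) *there are constants $0<c<C<\infty$ such that $c/r\le v_r-v^*\le C/r$ for all $r$.*

**Remark 1** Since $R$ is continuous, a minimizing sequence with bounded total variation would have a weak limit point attaining $v^*$. Hence, for $p\in\mathcal G$, the mass of the negative part tends to infinity along every minimizing sequence. This applies to the optimal grid weights. It also shows that the variance of probability weights stays bounded away from the infimum.

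Next, we thin the grid away from the boundary. Put $\kappa(0)=1$ and $\kappa(l)=2^{\lfloor(3/5)\log_2l\rfloor}$ for $l\ge1$, and let

$$\Lambda_r^\circ=\big\{(t_1,\dots,t_d)'/r\in\Lambda_r:\ \kappa(\min_it_i)\text{ divides each of }t_1,\dots,t_{d-1}\big\}.$$

This set depends on neither $\alpha$ nor $p$.

**Theorem 3** *Let $d\ge3$, $\alpha>0$ and $p\in\mathcal P$. There is $C<\infty$ such that, for every $r$, the set $\Lambda_r^\circ$ has at most $Cr^{d-2}$ points and supports a weight $\varphi\in\Gamma$ with*

$$Q(\varphi)-v^*\le C/r,\qquad \|\varphi\|_{\rm TV}\le Cr^{(d-2)/2}.$$

**Remark 2** Suppose that $p\in\mathcal G$ and that Hill's estimator is computed for $M$ combinations. The excess variance is of exact order $M^{-1/(d-1)}$ on the uniform grid, and is $O(M^{-1/(d-2)})$ on the thinned grid. For $d=3$, thinning improves $M^{-1/2}$ to $O(M^{-1})$.

## 3 Examples

### 3.1 Multivariate $t$ distributions

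Let $\boldsymbol U$ have a centered $t$ distribution with $\alpha$ degrees of freedom and positive definite dispersion matrix $\boldsymbol\Sigma$. All combinations $\boldsymbol\lambda'\boldsymbol U$ have the same law up to scale, so the function $b$ in (2) is constant. For a given sequence $k$, minimizing the asymptotic mean squared error is therefore the same as minimizing $Q$. By Theorem 2, the optimal weight defined in formula (13) of Kim and Lee (2017) does not exist for any $d\ge3$, $\alpha$ and $\boldsymbol\Sigma$.

For $d=2$ and $\alpha=1$, the solution is explicit. Index $\boldsymbol\lambda$ by the polar angle $\vartheta$ of $\boldsymbol\Sigma^{1/2}\boldsymbol\lambda$, which ranges over an interval of some length $4a<\pi$. Then $R=1-\sin(|\vartheta_1-\vartheta_2|/2)$. Put $c=(a+\cot a)^{-1}$, and let $\varphi$ have density $c/4$ in $\vartheta$ and mass $(c/2)\cot a$ at each endpoint. Integration gives $\int R(\cdot,\vartheta)\varphi(\mathrm d\vartheta)\equiv1-c$. Since $R$ is nonnegative definite, $\varphi$ is optimal and $v^*=1-c$.

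### 3.2 Asymptotically independent components

Suppose that $\boldsymbol\Theta$ takes only the values $\boldsymbol e_1,\dots,\boldsymbol e_d$, each with positive probability. Then (3) gives $\sum_jR(\boldsymbol e_j,\boldsymbol\lambda)=1$ for all $\boldsymbol\lambda$. Equal weights on the vertices are optimal, and $v^*=1/d$. Thus a minimizer can exist in any dimension when **B1** fails.

## 4 Conclusion and discussion

Under **B1**–**B2**, the optimal weight is a distribution on the simplex. It is a measure when $d=2$, but not when $d\ge3$ and $p\in\mathcal G$. In the latter case, a fine grid is needed only near the boundary, where some component has a small coefficient.

We do not know whether $\mathcal G=\mathcal P$, or whether $M^{-1/(d-2)}$ is the best rate over all sets of $M$ points. Condition **B1** excludes spectral measures that charge faces of the orthant, such as the one simulated by Kim and Lee (2017). Finally, our results describe the limit (2), in which the weight is fixed. Choosing $r$ for a finite sample also requires controlling the error in estimating the weights, which we do not study.

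## 5 Proofs

### 5.1 Preliminary results

Throughout, $p\in\mathcal P$, $m=d-1$ and $s=d/2$. The constant $K$ may change from line to line, and $\|\cdot\|_a$ is the norm of the Sobolev space $H^a(\mathbb R^m)$. We write $\mu(g)$ for the value of a distribution $\mu$ on a function $g$.

We identify the simplex with $\Omega=\{z\in\mathbb R^m:z_i\ge0,\ \sum z_i\le1\}$ through $\boldsymbol\lambda(z)=(z',1-\sum z_i)'$. Fix a closed spherical cap $S\subset(0,\infty)^d$ of positive radius on which $p>0$. Fix a bounded open convex set $O\supset\Omega$ such that $\boldsymbol\lambda(z)'\theta>0$ on $\bar O\times S$. For $z,y\in O$, put

$$x(z)=\boldsymbol\lambda(z)/w(\boldsymbol\lambda(z))^{1/\alpha},\qquad R(z,y)=\mathrm E\{(x(z)'\boldsymbol\Theta)_+^\alpha\wedge(x(y)'\boldsymbol\Theta)_+^\alpha\}.$$

Extend $p$ to $\mathbb R^d\setminus\{0\}$ as a homogeneous function of degree $-\alpha-d$. If $g\ge0$ is homogeneous of degree $\alpha$ and $M$ is an invertible matrix, a change of variables on the unit sphere gives

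$$\mathrm Eg(\boldsymbol\Theta)=|\det M|^{-1}\int g(M^{-1}\theta)\,p(M^{-1}\theta)\,\mathrm d\theta. \tag{6}$$

The first lemma describes the singularity of $R$ on the diagonal.

**Lemma 1** (i) *For $z,z+\rho\omega\in O$, $\rho\ge0$ and $|\omega|=1$,*

$$R(z,z+\rho\omega)=1-\rho A(z,\rho,\omega), \tag{7}$$

*where $A$ is smooth up to $\rho=0$. The map $p\mapsto A$ is continuous in the $C^\infty$ topologies. If $p_\tau(\theta)>0$ is jointly real analytic in $(\tau,\theta)$, then $A$ is jointly real analytic in $(\tau,z,\rho,\omega)$.*

(ii) *The function $N_z(v)=|v|A(z,0,v/|v|)$, with $N_z(0)=0$, satisfies*

$$N_z(v)=\frac12\int_{\mathbb R^m}|v'\zeta|\,q_z(\zeta)\,\mathrm d\zeta, \tag{8}$$

*where $q_z$ is continuous, $0\le q_z(\zeta)\le K(1+|\zeta|)^{-\alpha-d}$, and $q_z(0)>0$.*

*Proof* For linearly independent $a,b\in\mathbb R^d$, let

$$J(a,b)=\alpha\mathrm E\{(a'\boldsymbol\Theta)^{\alpha-1}\mathrm I(a'\boldsymbol\Theta>0)(b'\boldsymbol\Theta)_+\}.$$

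Locally in $(a,b)$, complete the rows $a',b'$ to an invertible matrix $M$ by fixed rows. By (6), $J$ is the integral of $|\det M|^{-1}p(M^{-1}\theta)$ against the fixed finite measure $\alpha\theta_1^{\alpha-1}\mathrm I(\theta_1>0)(\theta_2)_+\mathrm d\theta$. Hence $J$ is smooth, depends continuously on $p$, and is jointly analytic when $p_\tau$ is. The same argument applies to $w$, and so to $x$.

Put $b=\int_0^1Dx(z+t\rho\omega)\omega\,\mathrm dt$, so that $x(z+\rho\omega)=x(z)+\rho b$. The vectors $x(z)$ and $b$ are independent. For $\rho>0$ this holds because distinct vectors $\boldsymbol\lambda(z)$ are not proportional. For $\rho=0$ it holds because $x,\partial_1x,\dots,\partial_mx$ form a basis. Since

$$1-R(z,y)=\mathrm E\{(x(y)'\boldsymbol\Theta)_+^\alpha-(x(z)'\boldsymbol\Theta)_+^\alpha\}_+,$$

the fundamental theorem of calculus gives (7) with $A=\int_0^1J(x(z)+t\rho b,b)\mathrm dt$. This proves (i).

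Let $M_z$ have rows $x',\partial_1x',\dots,\partial_mx'$. Apply (6) and project the hemisphere $\{\theta_1>0\}$ centrally onto $\{1\}\times\mathbb R^m$. This yields

$$N_z(v)=\int(v'\zeta)_+q_z(\zeta)\mathrm d\zeta,\qquad q_z(\zeta)=\alpha|\det M_z|^{-1}p\big(M_z^{-1}(1,\zeta')'\big).$$

Symmetry of $R$ implies $N_z(v)=N_z(-v)$. Thus $\int\zeta q_z(\zeta)\mathrm d\zeta=0$, and (8) follows. By **B2**, the set $\{q_z>0\}$ is nonempty, open and convex. It therefore contains the barycenter of $q_z$, which is $0$. □

We use three standard facts about pseudodifferential operators with symbols in the classes $S^a_{1,0}$ (cf. Taylor 1981, Chaps. II–III; Stein 1993, Chap. VI).

**F1** An operator of order $a$ maps $H^b$ to $H^{b-a}$, with norm bounded in terms of finitely many seminorms of its symbol.

**F2** Let $\mathcal R$ have order $-d$, and let the real part of its symbol be at least $c|\xi|^{-d}$, $c>0$, for $z$ near $\Omega$ and large $|\xi|$. Then Gårding's inequality $\langle\mathcal R\mu,\mu\rangle\ge c_1\|\mu\|_{-s}^2-K\|\mu\|_{-s-1}^2$, $c_1>0$, holds for $\mu\in H^{-s}$ supported in $\Omega$. Moreover, there is an operator $\mathcal B$ of order $d$ such that $\mathcal B\mathcal R\mu-\mu$ is smooth near $\Omega$.

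**F3** Off the diagonal, the kernel of an operator of order $d$ is bounded by $K|z-y|^{-m-d}$.

**Lemma 2** *Let $l\ge1$. Let $G(z,v)$ be compactly supported and smooth for $v\neq0$, with*

$$|\partial_z^\beta\partial_v^\gamma G(z,v)|\le C_{\beta\gamma}|v|^{l-|\gamma|}\quad\text{for all multi-indices }\beta,\gamma. \tag{9}$$

*Then the kernel $G(z,y-z)$ defines an operator of order $-m-l$. Each seminorm of its symbol is bounded in terms of the support and finitely many $C_{\beta\gamma}$.*

*Proof* The symbol is $\int e^{iv'\xi}G(z,v)\mathrm dv$. Split $G$ smoothly into pieces on which $|v|\asymp2^{-j}$. Integration by parts bounds $\partial_z^\beta\partial_\xi^\gamma$ of the symbol of the $j$th piece by $K2^{-j(m+l+|\gamma|)}(1+2^{-j}|\xi|)^{-L}$, for any $L$. Summing over $j$ proves the claim. □

Fix $\chi\in C_c^\infty(O)$ equal to one near $\Omega$. From now on, kernels are multiplied by $\chi(z)\chi(y)$ without further mention.

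Let $\mathcal R$ be the operator with kernel $R$. By (7) and Lemma 2 with $l=1$, it has order $-d$. Hence $Q(\mu,\nu)=\langle\mathcal R\mu,\nu\rangle$ is a bounded symmetric form on $H^{-s}$. We write $Q(\mu)=Q(\mu,\mu)$ and

$$\mathcal H=\{\mu\in H^{-s}:\mu\text{ is real and }\operatorname{supp}\mu\subset\Omega\}.$$

Since $s>m/2$, this space contains $\Gamma$, and mollification shows that the two definitions of $Q$ agree there. Smooth functions supported in the interior of $\Omega$ are dense in $\mathcal H$, as one sees by contracting toward an interior point and then mollifying.

**Lemma 3** *On $\mathcal H$, $Q^{1/2}$ is a norm equivalent to $\|\cdot\|_{-s}$.*

*Proof* Inserting $|a|=(2/\pi)\int_0^\infty(1-\cos at)t^{-2}\mathrm dt$ into (8) gives

$$N_z(v)=\int(1-\cos v'\xi)\,a_z(\xi)\,\mathrm d\xi,\qquad a_z(\xi)=\frac1{2\pi}\int_0^\infty\frac{q_z(\xi/t)+q_z(-\xi/t)}{t^{m+2}}\,\mathrm dt.$$

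Thus the Fourier transform of $-N_z$ equals $(2\pi)^ma_z$ away from the origin. This function is homogeneous of degree $-d$, and it is positive because $q_z(0)>0$. Near $v=0$, the remainder $R(z,z+v)-1+N_z(v)$ satisfies (9) with $l=2$. Hence **F2** applies to $\mathcal R$. Since $\mathcal H$ embeds compactly in $H^{-s-1}$, it remains to prove that $Q(\mu)>0$ for $\mu\ne0$.

For smooth $\mu\in\mathcal H$, put $L_\mu(\theta,t)=\mu\{z:(x(z)'\theta)_+^\alpha>t\}$. Then

$$Q(\mu)=\int\!\!\int_0^\infty L_\mu(\theta,t)^2\,\mathrm dt\,p(\theta)\,\mathrm d\theta.$$

For $\theta\in S$ and an integer $l\ge\alpha$, we have $\mu((x'\theta)^l)=(l/\alpha)\int_0^KL_\mu(\theta,t)t^{l/\alpha-1}\mathrm dt$. The Cauchy–Schwarz inequality gives

$$\int_S\mu\big((x'\theta)^l\big)^2\mathrm d\theta\le K_lQ(\mu),$$

and this extends to $\mathcal H$ by density.

If $Q(\mu)=0$, the homogeneous polynomials $\theta\mapsto\mu((x'\theta)^l)$ therefore vanish for all $l\ge\alpha$. The image of $\mu$ under $x$ is then a compactly supported distribution on $\mathbb R^d$ whose Fourier transform is a polynomial. It is thus supported at the origin. Since $0\notin x(\Omega)$ and $x$ is an embedding, $\mu=0$. □

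By Lemma 3, $Q$ has a unique minimizer $\psi$ on $\{\mu\in\mathcal H:\mu(1)=1\}$. By density, $Q(\psi)=v^*$. Moreover,

$$Q(\psi,\mu)=v^*\mu(1)\quad(\mu\in\mathcal H),\qquad Q(\varphi)-v^*=Q(\varphi-\psi)\quad(\varphi\in\Gamma). \tag{10}$$

In particular, $v^*$ is attained in $\Gamma$ if and only if $\psi$ is a finite signed measure.

### 5.2 Deformations of the optimal distribution

We compare $\psi$ with its images under maps of $\Omega$ into itself. Obtaining half a derivative of regularity from such comparisons is an idea of Savaré (1998); see Borthagaray and Nochetto (2023) for a nonlocal version. The first-order term plays the role of the boundary term in a Rellich–Pohozaev identity.

For a smooth vector field $X$, cut off outside a neighborhood of $\Omega$, let $F_t(z)=z+tX(z)$. Define $F_t\mu$ by $(F_t\mu)(g)=\mu(g\circ F_t)$. For small $t\ge0$, $F_t$ is a diffeomorphism and $\partial_tF_t\mu=-\operatorname{div}F_t(X\mu)$. Thus, for each $a$,

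$$\|F_t\mu\|_a\le K\|\mu\|_a,\qquad\|F_t\mu-\mu\|_{a-1}\le Kt\|\mu\|_a. \tag{11}$$

We call $X$ *inward* if $F_t\Omega\subset\Omega$ for all small $t\ge0$. Let $z_0$ be the barycenter of $\Omega$ and let $X_0(z)=z_0-z$. By convexity, $X_0+\epsilon Y$ is inward for every smooth $Y$ and small $|\epsilon|$. In particular, with $\epsilon_0=1/(2d)$, all members of

$$\mathcal X=\{X_0\}\cup\{X_0\pm\epsilon_0e_j:1\le j\le m\}$$

are inward.

**Lemma 4** *There is a bounded form $Q_X$ on $\mathcal H$, linear in $X$, such that*

$$Q(F_t\mu,F_t\nu)=Q(\mu,\nu)+tQ_X(\mu,\nu)+O(t^2)\|\mu\|_{-s}\|\nu\|_{-s}. \tag{12}$$

*Put $B(X)=Q_X(\psi,\psi)$. If $X$ is inward, then*

$$Q(F_t\psi-\psi)=tB(X)+O(t^2),\qquad t\downarrow0. \tag{13}$$

*Proof* The left side of (12) has kernel $R(F_tz,F_ty)$. For $y=z+\rho\omega$, we have $F_ty-F_tz=\rho\omega_t$, where $\omega_t=\omega+t\int_0^1DX(z+\tau\rho\omega)\omega\,\mathrm d\tau$. This kernel therefore has the form (7), with $A$ replaced by

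$$|\omega_t|\,A(F_tz,\rho|\omega_t|,\omega_t/|\omega_t|).$$

This function is jointly smooth in $(t,z,\rho,\omega)$. Taylor's formula in $t$, Lemma 2 and **F1** give (12). Off the diagonal, the kernel of $Q_X$ is $X(z)'\nabla_zR+X(y)'\nabla_yR$, which is linear in $X$.

If $X$ is inward, then $F_t\psi\in\mathcal H$ and $(F_t\psi)(1)=1$. By (10), $Q(F_t\psi-\psi)=Q(F_t\psi)-Q(\psi)$, and (13) follows. □

Let $\psi_T$ be obtained by restricting the Fourier transform of $\psi$ to $\{|\xi|\le T\}$, and put $\Delta(z)=\min_i\lambda_i(z)$. Fix a smooth function $\eta$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,d-1$. Write $\eta_\epsilon=\epsilon^{-m}\eta(\cdot/\epsilon)$. The next lemma is needed for both bounds on $v_r$.

**Lemma 5** *For $T\ge1$ and $0<\epsilon\le1$,*

$$\|\psi-\psi_T\|_{-s}\le KT^{-1/2},\qquad\|\psi_T\|_{1-s}\le KT^{1/2},\qquad\|\psi_T\|_0\le KT^{m/2}, \tag{14}$$

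$$\|\psi\|_{L^2(\Delta\ge\epsilon)}\le K\epsilon^{-m/2}. \tag{15}$$

*Proof* The images of $\psi$ under the maps associated with $X_0$ and $X_0+\epsilon_0e_j$ differ by the translation $t\epsilon_0e_j$. Hence (13), Lemma 3 and the triangle inequality give

$$\int|e^{ih\xi_j}-1|^2|\hat\psi(\xi)|^2(1+|\xi|^2)^{-s}\mathrm d\xi\le Kh,\qquad0<h\le1.$$

Averaging over $0<h<1/T$ and summing over $j$ gives the first bound in (14). The other two follow by summation over dyadic annuli.

By (10), $u=\mathcal R\psi-v^*\chi$ vanishes in the interior of $\Omega$. Take $T=1/\epsilon$ and write $u=u_1+u_2$, where $u_2=\mathcal R(\psi-\psi_T)$. Since $\|\psi-\psi_T\|_{-d}\le T^{-s}\|\psi-\psi_T\|_{-s}$, (14) and **F1** give $\|u_1\|_d\le K\epsilon^{-m/2}$ and $\|u_2\|_0\le K\epsilon^{d-m/2}$. Consequently,

$$\|u*\eta_\epsilon\|_d\le K\epsilon^{-m/2},\qquad\|u-u*\eta_\epsilon\|_0\le K\epsilon^{d-m/2}.$$

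By **F2**, $\psi-\mathcal Bu$ is smooth near $\Omega$. By **F1**, $\|\mathcal B(u*\eta_\epsilon)\|_0\le K\epsilon^{-m/2}$. The function $u-u*\eta_\epsilon$ vanishes at distance more than $\epsilon$ from $\Omega^c$. By **F3** and Young's inequality, its image under $\mathcal B$ has $L^2$ norm at most $K\epsilon^{-d}\epsilon^{d-m/2}$ on the set where that distance exceeds $2\epsilon$. On $\Omega$, this distance is comparable to $\Delta$, so (15) follows. □

By (13), $\beta:=B(X_0)$ is nonnegative. We define

$$\mathcal G=\{p\in\mathcal P:\beta>0\}.$$

The next proposition is where the dimension matters. The functional $B$ is linear, whereas the first-order cost of moving an atom is a norm of its displacement. In two or more variables these facts are incompatible.

**Proposition 1** *Let $d\ge3$ and $p\in\mathcal G$. Then $\psi$ is not a finite signed measure, and $\liminf_{r\to\infty}r(v_r-v^*)>0$.*

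*Proof* We first show that no finite nonnegative measure $\sigma$ on $\Omega$ satisfies

$$B(X)=2\int N_z(X(z))\,\sigma(\mathrm dz)\quad\text{for all }X\in\mathcal X. \tag{16}$$

By (8), for every $z\in\Omega$ and $b\in\mathbb R^m$,

$$\sum_{j=1}^m\{N_z(b+\epsilon_0e_j)+N_z(b-\epsilon_0e_j)-2N_z(b)\}=\sum_{j=1}^m\int(\epsilon_0|\zeta_j|-|b'\zeta|)_+\,q_z(\zeta)\,\mathrm d\zeta.$$

The right side is strictly positive. Indeed, $q_z>0$ near zero, and since $m\ge2$ there are arbitrarily small nonzero $\zeta$ orthogonal to $b$. Take $b=X_0(z)$ and integrate against $\sigma$. By (16) and the linearity of $B$, the integral is zero. Hence $\sigma=0$, which contradicts $\beta>0$.

Now suppose that $\psi$ is a finite signed measure. Then $t^{-1}Q(F_t\psi-\psi)$ is the integral against $\psi\otimes\psi$ of

$$t^{-1}\{R(F_tz,F_ty)-R(F_tz,y)-R(z,F_ty)+R(z,y)\}.$$

This function is uniformly bounded because $R$ is Lipschitz. As $t\downarrow0$, it tends to zero for $z\ne y$ and to $2N_z(X(z))$ for $z=y$. Dominated convergence and (13) give (16) with $\sigma=\sum_z\psi\{z\}^2\delta_z$, which is impossible.

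Finally, suppose that $r(v_r-v^*)\to0$ along a subsequence, and let $\varphi_r$ attain $v_r$. By (10), Lemma 3 and (14),

$$\|\varphi_r-\psi\|_{-s}=o(r^{-1/2}),\qquad\|\varphi_r-\psi_r\|_{-s}\le Kr^{-1/2}. \tag{17}$$

Put $\sigma_r=\sum_z\varphi_r\{z\}^2\delta_z$. Parseval's identity for Fourier series gives

$$(2\pi r)^m\sigma_r(\Omega)=\int_{[-\pi r,\pi r]^m}|\hat\varphi_r|^2\le K\|\psi_r\|_0^2+Kr^d\|\varphi_r-\psi_r\|_{-s}^2\le Kr^m.$$

We may thus assume that $\sigma_r$ converges weakly to a finite measure $\sigma$.

Fix $X\in\mathcal X$ and $a>0$ with $a\sup_\Omega|X|\le1/4$. Put $t=a/r$ and $D=F_t\varphi_r-\varphi_r$. By (11), (13) and (17),

$$Q(D)/t\to B(X). \tag{18}$$

Let $\chi_0$ be smooth, equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$. Write $R-1=R^{\rm n}+R^{\rm f}$, where $R^{\rm n}=(R-1)\chi_0(r|z-y|)$, and let $Q^{\rm n},Q^{\rm f}$ be the corresponding forms. Since $D(1)=0$, we have $Q(D)=Q^{\rm n}(D)+Q^{\rm f}(D)$.

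Each grid point moves by at most $1/(4r)$, so distinct grid points do not interact in $Q^{\rm n}(D)$. Therefore

$$Q^{\rm n}(D)=2\int\{1-R(z,F_tz)\}\sigma_r(\mathrm dz)=2t\int N_z(X(z))\sigma_r(\mathrm dz)+O(t^2).$$

The kernel $R^{\rm f}$ vanishes for $|z-y|\le1/(4r)$. Hence $r^{-i}R^{\rm f}$ satisfies (9) with $l=1+i$, uniformly in $r$, for $i=0,1,2$. Write $D=D_0+D_1$, where $D_0=F_t\psi_r-\psi_r$. By (11), (14) and (17),

$$\|D_0\|_{-s}\le Ktr^{1/2},\qquad\|D_1\|_{-s-1}\le Ktr^{-1/2}.$$

Lemma 2 and **F1** now give, for $i,j\in\{0,1\}$,

$$|Q^{\rm f}(D_i,D_j)|\le Kr^{i+j}\|D_i\|_{-s-i}\|D_j\|_{-s-j}\le Kt^2r=Kat,$$

where $K$ depends on neither $a$ nor $r$. Together with (18), these estimates yield

$$\Big|B(X)-2\int N_z(X(z))\sigma(\mathrm dz)\Big|\le Ka.$$

Letting $a\downarrow0$ gives (16), again a contradiction. □

**Proposition 2** *The set $\mathcal G$ is open in $\mathcal P$ and has properties* (a)–(c) *of Theorem 2.*

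*Proof* By Lemmas 1 and 2, the forms $Q$ and $Q_{X_0}$ on $\mathcal H$ depend continuously on $p$ in operator norm. By Lemma 3 and (10), $\psi$ is obtained by applying the inverse of $Q:\mathcal H\to\mathcal H^*$ to the functional $\mu\mapsto\mu(1)$ and normalizing. Thus $\psi$ and $\beta$ depend continuously on $p$, and $\mathcal G$ is open.

(a) Suppose that $\beta=0$. For every smooth $Y$ and small $\epsilon$, (13) gives $B(X_0\pm\epsilon Y)\ge0$. Hence $B\equiv0$.

For a smooth function $g$, let $\mu_g\in\mathcal H$ satisfy $Q(\mu_g,\nu)=\nu(g)$ for all $\nu\in\mathcal H$. For inward $X$, Lemma 4 and (10) give

$$\begin{aligned}
Q(F_t\psi-\psi)&=O(t^2),\\
Q(F_t\mu_g-\mu_g)&=Q(F_t\mu_g)-2\mu_g(g\circ F_t)+\mu_g(g)=O(t),\\
Q(F_t\psi-\psi,F_t\mu_g-\mu_g)&=Q(F_t\psi,F_t\mu_g)-\psi(g\circ F_t)\\
&=t\{Q_X(\psi,\mu_g)-\psi(X'\nabla g)\}+O(t^2).
\end{aligned}$$

By the Cauchy–Schwarz inequality, the last expression is $O(t^{3/2})$. Therefore

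$$\psi(X'\nabla g)=Q_X(\psi,\mu_g). \tag{19}$$

Inward fields span all smooth fields, so (19) holds for every $X$.

Now let $p$ be as in (5), and put $e(z)=\boldsymbol\Sigma^{1/2}\boldsymbol\lambda(z)/|\boldsymbol\Sigma^{1/2}\boldsymbol\lambda(z)|$. This is a diffeomorphism of $\mathbb R^m$ onto an open hemisphere. By (6) with $M=\boldsymbol\Sigma^{-1/2}$,

$$R(z,y)=\frac{\int(e(z)'\theta)_+^\alpha\wedge(e(y)'\theta)_+^\alpha\,\mathrm d\theta}{\int(\theta_1)_+^\alpha\,\mathrm d\theta}.$$

This expression is invariant under a common rotation of $e(z)$ and $e(y)$. Hence $Q_X=0$ whenever $X$ is the pullback under $e$ of an infinitesimal rotation. By (19), the image of $\psi$ on the sphere is annihilated by all infinitesimal rotations, so it is rotation invariant. Its support lies in a hemisphere and must therefore be empty. This contradicts $\psi(1)=1$.

(b) Polynomials are dense in $C^\infty$ of the sphere, so it suffices to approximate a strictly positive polynomial density $p_0$. Let $p_1$ be the uniform density and put $p_\tau=(1-\tau)p_0+\tau p_1$. This is a positive density for $\tau$ in an open interval containing $[0,1]$.

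By Lemma 1 and Cauchy's estimates, $\tau\mapsto A$ is analytic in every $C^l$ norm on compact sets. Hence $Q$ and $Q_{X_0}$ are analytic in operator norm, and $\psi$ and $\beta$ are analytic in $\tau$. By (a), $\beta>0$ at $\tau=1$. Thus $p_\tau\in\mathcal G$ for all but finitely many $\tau\in[0,1]$.

(c) Take $p\in\mathcal P$ that is positive exactly on the open positive orthant. For $0<a\le1$, let $M_a=aI+(1-a)d^{-1}\boldsymbol 1\boldsymbol 1'$. The density proportional to $p(M_a^{-1}\theta)$ belongs to $\mathcal P$ and vanishes outside the orthant. By (6), its kernel is $R(G_az,G_ay)$, where $G_az=z_0+a(z-z_0)$.

Let $v^*(a)$ and $\beta(a)$ refer to this kernel. Then $v^*(a)$ is the minimum of the original form $Q$ over elements of $\mathcal H$ of mass one supported in $G_a\Omega$. As in Lemma 4, the form with kernel $R(G_az,G_ay)$ is smooth in $a$. The derivative of its minimum is the derivative of the form evaluated at the minimizer. Since $G_{a(1-t)}=G_a\circ F_t$ for $X=X_0$, we obtain

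$$\beta(a)=-a\,\mathrm dv^*(a)/\mathrm da.$$

If $\beta(a)=0$ for all $a$, then $v^*(a)$ is constant. By uniqueness, $\psi$ is supported in every $G_a\Omega$, and hence at $z_0$. The only elements of $H^{-s}$ supported at a point are multiples of the point mass, because $s<m/2+1$. Thus $\psi=\delta_{z_0}$, and (10) makes $R(z_0,\cdot)$ constant on $\Omega$. This contradicts (7) and (8). □

### 5.3 The proof of Theorem 1

Here $m=s=1$. By Lemma 1, $N(z)=N_z(1)$ is smooth and positive, and $R$ is smooth on each of the closed triangles $\{z\le y\}$ and $\{z\ge y\}$. In the sense of distributions,

$$\partial_z\partial_yR=2N(z)\delta(z-y)+W(z,y),$$

where $W$ is smooth on each triangle. Let $\mathcal W$ be the integral operator on $L^2(0,1)$ with kernel $W$.

Extend functions in $L^2(0,1)$ by zero. Then $f\mapsto\partial f$ is an isomorphism onto $\{\mu\in\mathcal H:\mu(1)=0\}$. Integration by parts and density give

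$$q(f,g):=Q(\partial f,\partial g)=\int_0^1(2Nf+\mathcal Wf)\,g.$$

By Lemma 3, $q(f,f)\asymp\|f\|_0^2$.

Write $\psi=\delta_1+\partial\Phi$ with $\Phi\in L^2(0,1)$. By (10), $Q(\psi,\partial g)=0$ for all $g$, that is,

$$2N\Phi+\mathcal W\Phi=\partial_zR(\cdot,1)\quad\text{on }(0,1).$$

The operator $\mathcal W$ maps $L^2$ into $C[0,1]$, and $C^l[0,1]$ into $C^{l+1}[0,1]$. Hence $\Phi\in C^\infty[0,1]$. If $\phi$ denotes its classical derivative, then

$$\psi=\Phi(0)\delta_0+\{1-\Phi(1)\}\delta_1+\phi(z)\mathrm dz\in\Gamma.$$

Uniqueness follows from (10).

The weights on $\Lambda_r$ are exactly the measures $\delta_1+\partial g$ with $g$ constant on each cell $((i-1)/r,i/r)$. Let $f_r$ be the cellwise average of $\Phi$ minus $\Phi$. By (10), $v_r-v^*$ is the minimum of $q(f_r+g,f_r+g)$ over such step functions $g$.

The functions $rf_r$ are bounded and have mean zero on each cell, so they converge weakly to zero in $L^2$. Since $\mathcal W$ is compact, $\|\mathcal Wf_r\|_0=o(1/r)$. Subtracting the cellwise average of $N$ also gives $|\int Nf_rg|\le Kr^{-2}\|g\|_0$. Thus $|q(f_r,g)|\le o(1/r)\|g\|_0$ uniformly in $g$, and coercivity yields

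$$v_r-v^*=q(f_r,f_r)+o(r^{-2})=2\int_0^1Nf_r^2+o(r^{-2}).$$

Taylor's formula on each cell gives $r^2\int Nf_r^2\to\frac1{12}\int N\phi^2$, which proves the theorem. □

### 5.4 The proofs of Theorems 2 and 3

Grading a mesh toward the boundary is a standard device for integral equations with edge singularities (cf. von Petersdorff and Stephan 1990). Here the admissible grading is determined by (15).

*Proof of Theorem 3* We first count points. There are $O(r^{m-1})$ grid points with $\min_it_i=0$. If a point of $\Lambda_r^\circ$ has $2^j\le\min_it_i<2^{j+1}$, then $t_1,\dots,t_m$ are multiples of $\kappa(2^j)\asymp2^{3j/5}$. The number of such points is at most

$$K2^jr^{m-1}\kappa(2^j)^{-m}\le Kr^{m-1}2^{j(1-3m/5)}.$$

Since $m\ge2$, the sum over $j$ is at most $Kr^{m-1}$.

For the remaining assertions, we may assume that $r$ is large. Put $\kappa_j=\kappa(2^{j+2})$, and choose $j_0$ such that $md\kappa_j\le2^{j-1}$ for all $j\ge j_0$. Let $L=2^{j_0}+\sqrt m$ and $t=dL/r$. With $X=X_0$, define

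$$\mu=(F_t\psi)*\eta_{1/r}.$$

We have $\Delta(F_tz)=(1-t)\Delta(z)+L/r$ on $\Omega$, and $\Delta$ is $\sqrt m$-Lipschitz. Thus $\mu$ is a smooth function of integral one supported in $\{r\Delta\ge2^{j_0}\}$. By (11), (13) and (14),

$$\|\mu-\psi\|_{-s}\le K\|F_t\psi-\psi\|_{-s}+Kr^{-1}\|\psi_r\|_{1-s}+K\|\psi-\psi_r\|_{-s}\le Kr^{-1/2}, \tag{20}$$

$$\|\mu\|_0\le K\|\psi_r\|_0+Kr^s\|\psi-\psi_r\|_{-s}\le Kr^{m/2}.$$

Let $S_j=\{2^j\le r\Delta<2^{j+1}\}$ and $\mu_j=\mu\,\mathrm I_{S_j}$, so that $\mu=\sum_{j\ge j_0}\mu_j$. We claim that

$$\|\mu_j\|_0\le K(r/2^j)^{m/2}. \tag{21}$$

For $2^j\le2(L+\sqrt m)$, this follows from the bound on $\|\mu\|_0$. For larger $j$, the function $\mu_j$ depends only on the restriction of $\psi$ to $\{r\Delta\ge2^{j-1}\}$, and (15) applies.

Tile $\mathbb R^m$ by the cubes of the lattice $h_j\mathbb Z^m$, where $h_j=d\kappa_j/r$. On each cube, $\Delta$ varies by at most $mh_j$. A closed cube $I$ that meets $S_j$ therefore lies in $\{2^{j-1}\le r\Delta\le2^{j+2}\}$. It contains $(d+1)^m$ points of $(\kappa_j/r)\mathbb Z^m$. All of them belong to $\Lambda_r^\circ$, because $\kappa(l)$ divides $\kappa_j$ for $l\le2^{j+2}$.

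Let $\Pi_I$ denote tensor-product Lagrange interpolation at these points. Define a signed measure $\nu_j$ on $\Lambda_r^\circ$ by

$$\nu_j(g)=\sum_{I:\,I\cap S_j\neq\emptyset}\int_I\mu_j\,\Pi_Ig.$$

Then $\nu_j(1)=\mu_j(1)$, so $\varphi=\sum_j\nu_j$ belongs to $\Gamma$.

Since $m/2<s\le d$, the Bramble–Hilbert lemma gives

$$\|g-\Pi_Ig\|_{L^2(I)}\le Kh_j^s|g|_{H^s(I)}.$$

Here $|\cdot|_{H^s(I)}$ is the Sobolev–Slobodeckij seminorm; see Dupont and Scott (1980) for noninteger $s$. The squares of these seminorms sum to at most $K\|g\|_s^2$. By the Cauchy–Schwarz inequality and (21),

$$\|\nu_j-\mu_j\|_{-s}\le Kh_j^s\|\mu_j\|_0\le Kr^{-1/2}2^{-j(2m-3)/10}.$$

This is summable because $m\ge2$. With (20), we obtain $\|\varphi-\psi\|_{-s}\le Kr^{-1/2}$, and (10) gives $Q(\varphi)-v^*\le K/r$.

Finally, $S_j$ has volume at most $K2^j/r$. Hence (21) gives

$$\|\varphi\|_{\rm TV}\le K\sum_j\|\mu_j\|_{L^1}\le K\sum_j(r/2^j)^{(m-1)/2}\le Kr^{(d-2)/2}.\qquad\square$$

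*Proof of Theorem 2* Proposition 2 gives the stated properties of $\mathcal G$. Assertion (i) follows from (10) and Proposition 1. In particular, $v_r>v^*$ for every $r$, so Proposition 1 also gives the lower bound in (ii). The upper bound follows from Theorem 3, since $\Lambda_r^\circ\subset\Lambda_r$. □

## References

Barceló, J. A., Carbery, A. (2018). On the magnitudes of compact sets in Euclidean spaces. *American Journal of Mathematics*, *140*, 449–494.

Borthagaray, J. P., Nochetto, R. H. (2023). Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains. *Journal of Functional Analysis*, *284*, 109829.

Daouia, A., Padoan, S. A., Stupfler, G. (2024). Optimal weighted pooling for inference about the tail index and extreme quantiles. *Bernoulli*, *30*, 1287–1312.

Dematteo, A., Clémençon, S. (2016). On tail index estimation based on multivariate data. *Journal of Nonparametric Statistics*, *28*, 152–176.

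Dette, H., Pepelyshev, A., Zhigljavsky, A. (2019). The BLUE in continuous-time regression models with correlated errors. *Annals of Statistics*, *47*, 1928–1959.

Dupont, T., Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, *34*, 441–463.

Gimperlein, H., Goffeng, M., Louca, N. (2022). Semiclassical analysis of a nonlocal boundary value problem related to magnitude. arXiv:2201.11357.

Grenander, U. (1950). Stochastic processes and statistical inference. *Arkiv för Matematik*, *1*, 195–277.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics*, *3*, 1163–1174.

Kim, M., Lee, S. (2017). Estimation of the tail exponent of multivariate regular variation. *Annals of the Institute of Statistical Mathematics*, *69*, 945–968.

Meckes, M. W. (2015). Magnitude, diversity, capacities, and dimensions of metric spaces. *Potential Analysis*, *42*, 549–572.

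Sacks, J., Ylvisaker, D. (1966). Designs for regression problems with correlated errors. *Annals of Mathematical Statistics*, *37*, 66–89.

Savaré, G. (1998). Regularity results for elliptic equations in Lipschitz domains. *Journal of Functional Analysis*, *152*, 176–201.

Stein, E. M. (1993). *Harmonic analysis: Real-variable methods, orthogonality, and oscillatory integrals*. Princeton: Princeton University Press.

Taylor, M. E. (1981). *Pseudodifferential operators*. Princeton: Princeton University Press.

von Petersdorff, T., Stephan, E. P. (1990). Regularity of mixed boundary value problems in $\mathbb R^3$ and boundary element methods on graded meshes. *Mathematical Methods in the Applied Sciences*, *12*, 229–249.

Willerton, S. (2020). The magnitude of odd balls via Hankel determinants of reverse Bessel polynomials. *Discrete Analysis*, Paper No. 5.
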